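# Sharp limits on resolving linear multiscale networks from finitely many linear measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the components of a system relax on very different timescales, a record that is fine enough for the fastest and long enough for the slowest is expensive. Mutual information rates were recently shown to identify multiscale interaction trees from exact spectra, leaving open how much of this expense can be avoided. Here we answer this question for stationary linear Langevin networks of fixed size, in the limit of known and widely separated timescales, under a stability condition that allows loops. We determine exactly which networks can be told apart by $n$ linear, possibly adaptive, measurements of the displacements within a time $T$. The answer is read off the LU factorization of the coupling matrix. An effective slow-to-fast coupling requires $T\gg\sqrt{\tau_{\rm fast}\tau_{\rm slow}}$ and a bounded number of measurements. An effective fast-to-slow coupling requires $T\gg\tau_{\rm slow}$ and $n\gg\tau_{\rm slow}/\tau_{\rm fast}$. One non-adaptive protocol attains all these thresholds. In particular, some trees require as many measurements as a uniformly sampled record, however the measurements are designed.

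---

Chemical, cellular, and neural systems combine degrees of freedom (dofs) whose relaxation times differ by orders of magnitude. In such systems the direction of a coupling matters. A *feedback* link, from a slow dof to a fast one, creates equal-time correlations, whereas a *direct* link, from a fast dof to a slow one, creates none when the timescales separate [1]. Raiola, Nicoletti, and Busiello [2] recently showed that both are visible in the mutual information rate between trajectories. By combining its asymptotic behavior with the zeros of the conditional rate, they reconstructed every linear interaction tree, and they proposed timescale separation as a resource for inference.

Their reconstruction theorem assumes the exact spectral matrix. They ask which features of a network remain identifiable when the observation is finite. An answer must account for two costs, the duration of the experiment and the number of values recorded. The second is not fixed by the first, since one may sample in short bursts, as has been proposed for deterministic multiscale systems [3].

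In this work, we find both costs for every feature of a linear multiscale network. The lower bounds hold for all linear acquisition schemes, including adaptive ones, and for any subsequent analysis. They are matched by an explicit protocol. Timescale separation makes one triangular factor of the coupling matrix cheap to measure and the other expensive, and even trees do not escape this expense.

We consider $N$ stationary dofs obeying

$$
\tau_i\dot x_i=-\sum_jB_{ij}x_j+\sqrt{2D_i\tau_i}\,\xi_i ,\qquad B=I-a, \tag{1}
$$

where the $\xi_i$ are independent unit white noises, $D_i>0$, and $a_{ij}$ is the strength of the link $x_j\Rightarrow x_i$. Self-couplings $a_{ii}$ are allowed. The timescales are known and satisfy $\tau_{i+1}/\tau_i=r$. As in Ref. [2], we let $r\to\infty$ at fixed $N$, $B$, and $D_i$. We write $u\gg v$ when $u/v\to\infty$.

A *protocol* chooses a finite grid in $[0,T]$, as fine as it likes, and takes $n$ *readings*. A reading is any real linear combination of the displacements $x_k(t)-x_k(0)$, over all dofs and grid times. Snapshots, time averages, and Fourier or wavelet coefficients are examples. The weights may depend on earlier readings and may extend over the whole window. Using displacements expresses that the baseline of each dof is unknown; the lower bounds on $n$ do not need this convention. Both $n$ and $T$ may depend on $r$.

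Two networks with the same $\tau_i$ and $D_i$ are *distinguishable* if some protocol decides between them with error probability tending to zero under both. We denote by $\mathcal K$ the Kullback-Leibler divergence between the two laws of the readings.

The main obstruction already appears in the example that motivates the conditional rate in Ref. [2]. Compare the chain $x_2\Rightarrow x_1\Rightarrow x_3$ with the fork $x_2\Rightarrow x_1$, $x_2\Rightarrow x_3$, with all couplings and $D_i$ equal to one. The force on $x_3$ differs by $x_1-x_2$, whose spectrum in both networks is

$$
S_{x_1-x_2}(\omega)=\frac{2\tau_1}{1+\omega^2\tau_1^2}\left(1+\frac{\omega^2\tau_1\tau_2}{1+\omega^2\tau_2^2}\right)\le2\tau_1\left(1+\frac1r\right).
$$

At every frequency, this is small compared with the noise level $2\tau_3$ of the receiver. We show in the End Matter that, for any two positive definite spectral matrices and any protocol,

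$$
e^{-\epsilon}S(\omega)\preceq S'(\omega)\preceq e^{\epsilon}S(\omega)\ \ \text{for all }\omega
\quad\Longrightarrow\quad \mathcal K\le n(\cosh\epsilon-1). \tag{2}
$$

The filter that whitens the chain turns the fork into $(I+e_3v^{\top})\tilde\xi$, with $v_3=0$ and $|v|^2=S_{x_1-x_2}/2\tau_3$. The spectrum of this process has eigenvalues $1$ and $e^{\pm\epsilon}$, where $2\cosh\epsilon=2+|v|^2$. Hence, for every $r$ and $T$,

$$
\mathcal K\le\frac n2\,\frac{\tau_1}{\tau_3}\left(1+\frac1r\right). \tag{3}
$$

The conditional rate separates these two trees, but no protocol can locate its zeros with vanishing error unless $n\gg\tau_3/\tau_1$.

We now turn to general networks. We call $B$ *admissible* if its leading principal minors are positive. This is the classical condition ensuring stability at large $r$ [4]. It holds for every acyclic network without self-couplings, and it also allows directed cycles and reciprocal links. An admissible matrix factors uniquely as

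$$
B=LU,
$$

where $L$ is lower triangular with $\lambda_i=L_{ii}>0$, and $U$ is upper triangular with unit diagonal. We define the *effective couplings*

$$
\Gamma_{ij}=L_{ij}\quad(j\le i),\qquad \Gamma_{ij}=U_{ij}\quad(j>i).
$$

They have a physical meaning. If all dofs faster than both $x_i$ and $x_j$ are adiabatically eliminated, the coefficient of $x_j$ left in row $i$ is $L_{ij}$ for $j\le i$ and $\lambda_iU_{ij}$ for $j>i$. In an acyclic network without self-couplings, $\lambda_i=1$, and expanding this Schur complement gives, for $i\ne j$,

$$
\Gamma_{ij}=-\sum_{\pi}\ \prod_{u\Rightarrow v\in\pi}a_{vu}. \tag{4}
$$

The sum runs over the directed paths $\pi$ from $x_j$ to $x_i$ whose intermediate dofs are faster than both endpoints. These are the fill paths of sparse Gaussian elimination [5].

To each entry we associate a number that depends on the experiment but not on the network,

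$$
J_{ij}=\min\left\{\frac{n\tau_j}{\tau_i},\ \frac{T}{\tau_i},\ \frac{T^2}{\tau_i\tau_j}\right\}. \tag{5}
$$

Our main result, proved in the End Matter, is the following.

**Result 1.** *Let $B\ne B'$ be admissible, let $n\ge2N^2$, and set*

$$
J=\max\{J_{ij}:\Gamma_{ij}\neq\Gamma'_{ij}\}.
$$

*The two networks are distinguishable if and only if $J\to\infty$. If $J\to0$, no protocol does asymptotically better than a coin toss. Moreover, one non-adaptive protocol, which uses only $n$, $T$, and the timescales, consistently estimates every $\Gamma_{ij}$ with $J_{ij}\to\infty$.*

The identifiable features are therefore exactly the functions of the entries that meet the conditions in Table I.

| Effective coupling $\Gamma_{ij}$ | Duration | Readings |
|---|---|---|
| Feedback, $j>i$ | $T\gg\sqrt{\tau_i\tau_j}$ | $2N^2$ suffice |
| Relaxation, $j=i$ | $T\gg\tau_i$ | $n\gg1$ |
| Direct, $j<i$ | $T\gg\tau_i$ | $n\gg\tau_i/\tau_j$ |

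*Table I. Thresholds for identifying an effective coupling of an admissible network.*

For feedback and direct couplings, the critical durations scale as the inverse mutual information rates of an isolated link, computed in Ref. [2]. Those two-node rates thus govern all admissible networks, once links are replaced by effective couplings. The number of readings is a separate constraint, which the rates do not reveal.

If the network is known to contain only feedback links, then $B=U$. A bounded number of time averages recovers it once $T\gg\sqrt{\tau_{N-1}\tau_N}$, which can be well before the slowest dof has relaxed. Without such prior knowledge, the cost of an actual link depends on its surroundings. The next three results are derived in the Supplemental Material (SM).

**Result 2.** *Let $B$ be admissible, $i\ne j$, and $n\to\infty$. Let $x_f$ be the fastest among $x_j$ and the dofs it drives through a single link. The protocol of Result 1 estimates $a_{ij}$ consistently if*

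$$
T\gg\max\{\tau_i,\sqrt{\tau_i\tau_j}\}\qquad\text{and}\qquad n\gg\tau_i/\tau_f. \tag{6}
$$

*If either condition fails, then for every real $b$ there is an admissible network with $a'_{ij}=b$ that is not distinguishable from $B$.*

The reason is that a fast receiver carries a copy of its sender, and one must decide which of the two drives $x_i$. In Ref. [2], forks cause every ambiguity of the ordinary rates on trees. Equation (6) shows that they also set the cost of a link in any admissible network, and that they can make even a feedback link expensive.

By Result 1, the whole matrix $B$ is recovered when $T\gg\tau_N$ and $n\gg\tau_N/\tau_1$. These are the duration and size of a record sampled uniformly at the fastest timescale. Knowing that the network is a tree does not lower this worst-case cost.

**Result 3.** *(i) For every $N\ge3$, there are two trees with unit couplings that are distinguishable only if $T\gg\tau_N$ and $n\gg r^{N-1}$.*

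*(ii) For $1\le q\le N-2$, there are $(N-q)!$ trees with unit couplings, no two of which are distinguishable when $n\ll r^q$, whatever $T$ is.*

*(iii) Let $h\le N/2$ be an integer with $h/\sqrt N\to\infty$ as $N\to\infty$. All but a vanishing fraction of the directed trees on $N$ dofs, with any nonzero couplings, are not distinguishable from some other tree when $n\le r^{N-2h}$, whatever $T$ is. Here $r\to\infty$ is taken at each fixed $N$.*

For a single direct coupling, the trade-off between $n$ and $T$ can be found with its exact constant.

**Result 4.** *Let two admissible networks differ only in one effective coupling, $\Gamma'_{ij}=\Gamma_{ij}+c$ with $j<i$, and let $T=O(\tau_i)$. The supremum of $\mathcal K$ over all protocols with $n$ readings is*

$$
\mathcal K^*=\frac{c^2D_j}{4\lambda_jD_i}\,\frac T{\tau_i}\cdot\frac2\pi\arctan\frac{\pi n\tau_j}{\lambda_jT}+o(1). \tag{7}
$$

For $\lambda_j=1$, the first factor is the rescaled rate of a direct link found in Ref. [2]. The full expression is $T$ times the spectral integral for that rate, cut off at the Nyquist frequency $\pi n/T$. A direct link has a finite rescaled rate because a very weak coherence extends over a very wide band, and $n$ readings collect only the part of the band below this cutoff.

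In summary, the LU factorization separates a linear multiscale network into features with independent, sharp thresholds. The upper factor can be read from a bounded number of time averages, with an accuracy that improves as the timescales separate. Each entry of the lower factor costs a number of readings set by the ratio of the timescales it connects.

These results address a different regime from earlier limits on network inference. Identifiability from exact spectra is known for broad classes of linear systems [6]. Information-theoretic bounds on trajectory length have been derived for diffusions and linear systems [7–9], and we use the same change-of-measure principle for the bounds on $T$. Those works do not optimize over how the trajectory is measured. The optimal sample complexity of Ref. [10], for acyclic networks, assumes a spectral matrix of bounded condition number, whereas here the condition number diverges with $r$. Adaptive snapshot schedules were recently bounded for a different task, the detection of irreversibility [11].

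Among our tools, triangular decoupling is standard in singular perturbation theory [12], and the limiting equal-time law of multiscale Gaussian networks was studied in Ref. [13]. Equation (2) follows from an adaptive counterpart of the theory of optimal fixed observables of Kadota and Shepp [14]. Related bounds for adaptive coordinate sampling appear in Ref. [15].

Three restrictions should be kept in mind. First, the bounds on $n$ concern linear readings, so they do not cover an analog correlator that multiplies signals before they are recorded. The bounds on $T$ hold for any processing of the displacements. Second, our protocol assumes access to all dofs without measurement noise. Third, our constants are not uniform in $N$ or in the couplings. Finding the corresponding thresholds for large networks, and for nonlinear dynamics, remains open.

## End Matter

Throughout, $r$ is large, and $C$ denotes positive constants independent of $r$, $n$, $T$, and $\omega$. We write $\tau$ and $D$ for the diagonal matrices of timescales and diffusion coefficients, $e_i$ for the coordinate vectors, and $V=U^{-1}$. The symbol $O_P$ denotes a bound in probability. The divergence $\mathcal K$ is that of the primed law from the unprimed one.

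### The LU factorization decouples the dofs at all frequencies

Set $w=Ux$. For $\operatorname{Re}s\ge0$, define

$$
\Omega(s)=\operatorname{diag}(\lambda_k+s\tau_k),\qquad F(s)=\tau^{-1/2}(L+s\tau V)\,\tau^{1/2}\,\Omega(s)^{-1}.
$$

The diagonal entries of $F$ equal one, and the others are

$$
F_{kl}=\sqrt{\frac{\tau_l}{\tau_k}}\,\frac{L_{kl}}{\lambda_l+s\tau_l}\quad(k>l),\qquad
F_{kl}=\sqrt{\frac{\tau_k}{\tau_l}}\,\frac{V_{kl}\,s\tau_l}{\lambda_l+s\tau_l}\quad(k<l). \tag{8}
$$

Since $|\lambda_l+s\tau_l|\ge\max\{\lambda_l,|s|\tau_l\}$, we have $F=I+O(r^{-1/2})$ uniformly in $s$. In particular, $B+s\tau=(L+s\tau V)U$ is invertible on the closed right half-plane, so the network is stable.

The Fourier transform of Eq. (1) gives

$$
\tilde w(\omega)=\tau^{1/2}\,\Omega(\mathrm i\omega)^{-1}F(\mathrm i\omega)^{-1}\sqrt{2D}\,\tilde\xi(\omega). \tag{9}
$$

Replacing $F$ by $I$ defines independent Ornstein-Uhlenbeck processes $o_k$, with variances $D_k/\lambda_k$ and spectra

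$$
S^{(0)}_k(\omega)=\frac{2D_k\tau_k}{\lambda_k^2+\omega^2\tau_k^2}.
$$

By Eq. (9), the spectrum of $w_k-o_k$ is at most $CS_k^{(0)}/r$. With $S^{(0)}=\operatorname{diag}(S_k^{(0)})$, we obtain

$$
\tfrac12S^{(0)}\preceq S_w\preceq2S^{(0)},\qquad \langle(w_k-o_k)^2\rangle\le C/r. \tag{10}
$$

Thus the covariance of $w$ tends to $\operatorname{diag}(D_k/\lambda_k)$. Comparison with $o_k$ also gives

$$
\big\langle[w_k(t)-w_k(0)]^2\big\rangle\le C\min\Big\{1,\frac t{\tau_k}\Big\},\qquad
\Big\langle\Big[\frac1t\int_0^tw_k\,dt'\Big]^2\Big\rangle\le\frac{C\tau_k}t. \tag{11}
$$

The first bound holds for $x_k=w_k+\sum_{l>k}V_{kl}w_l$ as well.

### Adaptive readings collect only the extreme eigenvalues

The displacements on the grid form a nondegenerate centered Gaussian vector $X\in\mathbb R^d$. Choose coordinates in which its covariance is $I$ under $B$ and $\Sigma$ under $B'$. List the eigenvalues of $\Sigma$ above one as $\mu_1^+\ge\mu_2^+\ge\cdots$, and those below one as $\mu_1^-\le\mu_2^-\le\cdots$, padding both lists with ones. Define

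$$
g(\mu)=\tfrac12(\mu-1-\log\mu),\qquad G_n=\sum_{k\le n}\big[g(\mu_k^+)+g(\mu_k^-)\big].
$$

We claim that, over all protocols with $n$ readings on this grid,

$$
G_{n-1}\le\sup\mathcal K\le G_n. \tag{12}
$$

**Upper bound.** Let $\mu_1\ge\dots\ge\mu_d$ be all the eigenvalues. The divergence of the whole vector is $\sum_kg(\mu_k)$, which settles the case $n\ge d$. Otherwise, condition on any random seed used by the protocol. By Gram-Schmidt orthogonalization, we may assume that the reading directions are orthonormal. A redundant reading can be replaced by a new direction without losing information.

Given all the readings, let $H$ be the orthogonal complement of their directions. Each direction is fixed by the preceding readings. By induction, the conditional law of $X$ is therefore the original Gaussian density restricted to a translate of $H$. Its precision matrix is the identity under $B$, and the compression of $\Sigma^{-1}$ to $H$ under $B'$.

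By Cauchy's interlacing theorem, the conditional covariance under $B'$ has eigenvalues $\nu_k$ with $\mu_k\ge\nu_k\ge\mu_{k+n}$, for $k\le d-n$. The conditional divergence is at least $\sum_kg(\nu_k)$, because the means contribute a non-negative term.

Write $g=g_++g_-$, where $g_+(\mu)=g(\max\{\mu,1\})$ is nondecreasing and $g_-(\mu)=g(\min\{\mu,1\})$ is nonincreasing. Then

$$
\sum_kg(\nu_k)\ge\sum_{k>n}g_+(\mu_k)+\sum_{k\le d-n}g_-(\mu_k)=\sum_kg(\mu_k)-G_n.
$$

By the chain rule, $\mathcal K$ is the full divergence minus the mean conditional one. Hence $\mathcal K\le G_n$.

**Lower bound.** For each $k\le n-1$ with $\mu_k^+>1>\mu_k^-$, the plane of the two eigenvectors contains a unit vector $u_k$ with $u_k^\top\Sigma^{-1}u_k=1$. Read the coordinate orthogonal to $u_k$ in this plane. If only one of $\mu_k^\pm$ differs from one, read its eigencoordinate instead.

Given these readings, the coordinates along the $u_k$ are independent with unit variance under both hypotheses. They differ only in their mean vector, so one more reading, along the difference of the means, is a sufficient statistic for them. The protocol thus retains the full divergence $G_{n-1}$ of the selected eigencoordinates.

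**Spectral form.** Under the hypothesis of Eq. (2), the two variances of any linear combination of samples have a ratio in $[e^{-\epsilon},e^\epsilon]$. All eigenvalues of $\Sigma$ then lie in this interval. Since $g(e^\epsilon)+g(e^{-\epsilon})=\cosh\epsilon-1$, Eq. (2) follows.

### Effective couplings below threshold cannot be detected

Suppose first that $B$ and $B'$ differ in a single entry, $\Gamma'_{ij}=\Gamma_{ij}+c$.

**Number of readings.** Let $j\le i$, so that $U'=U$. If $j<i$, then $\Omega'=\Omega$. By Eq. (8), $F'-F$ has a single nonzero entry, of modulus at most $C\sqrt{\tau_j/\tau_i}$. Because $F$, $F'$, and their inverses are uniformly bounded, Eq. (9) shows that the hypothesis of Eq. (2) holds with $\epsilon\le C\sqrt{\tau_j/\tau_i}$. If $j=i$, it holds with $\epsilon\le C$ by Eq. (10). In both cases,

$$
\mathcal K\le Cn\tau_j/\tau_i\qquad(j\le i). \tag{13}
$$

**Duration.** Now let $i$ and $j$ be arbitrary. Let $x'$ be stationary under $B'$, and set $w'=U'x'$ and $\Lambda=\operatorname{diag}\sqrt{\lambda'_k/\lambda_k}$. The process

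$$
y(t)=x'(t)-x'(0)+V\Lambda w'(0)
$$

has the same displacements as $x'$. By Eq. (10), the covariances of $Uy(0)$ and $Ux(0)$ have the same nondegenerate limit. The divergence between the laws of $y(0)$ and $x(0)$ is therefore $o(1)$.

The process $y$ obeys $\tau\dot y=-By-z+\sqrt{2D\tau}\,\xi$, where

$$
z(t)=(B'-B)[x'(t)-x'(0)]+(L'-L\Lambda)w'(0)
$$

is a linear function of $y(t)$ and $y(0)$. Girsanov's formula for the divergence between the path laws of $y$ and $x$ [16], followed by data processing, gives

$$
\mathcal K\le o(1)+\sum_k\frac1{4D_k\tau_k}\int_0^T\langle z_k(t)^2\rangle\,dt.
$$

The rows $k<i$ of both $B'-B$ and $L'-L\Lambda$ vanish, and $\langle z_k^2\rangle\le C$ for the other rows. If $j>i$, then $L'=L$ and $\Lambda=I$, so that $z=c\,Le_i\,[x_j'(t)-x_j'(0)]$. In this case Eq. (11) gives $\langle z_k^2\rangle\le Ct/\tau_j$. Hence

$$
\mathcal K\le\frac{CT}{\tau_i}+o(1)\quad\text{for all }i,j,\qquad
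\mathcal K\le\frac{CT^2}{\tau_i\tau_j}+o(1)\quad\text{for }j>i. \tag{14}
$$

**Arbitrary pairs.** For $j\le i$, we have $T/\tau_i\le(T^2/\tau_i\tau_j)^{1/2}$. For $j>i$, the first term in Eq. (5) diverges. Whenever $J_{ij}$ is bounded, Eqs. (13) and (14) therefore imply

$$
\mathcal K\le C\big(J_{ij}+\sqrt{J_{ij}}\big)+o(1), \tag{15}
$$

uniformly over protocols.

Pass from $\Gamma$ to $\Gamma'$ by changing the differing entries one at a time. There are at most $N^2$ steps. Every intermediate network is admissible, since its $\lambda_k$ are positive. If $J\to0$, Eq. (15), Pinsker's inequality, and the triangle inequality show that the total variation distance between the laws of the readings tends to zero.

If $J$ does not diverge, take a subsequence on which it is bounded. At each step, any event $E$ satisfies

$$
P'(E)\log\frac1{P(E)}\le\mathcal K+\log2.
$$

An event whose probability vanishes under one network thus has vanishing probability under the next. A test that selects $B'$ with vanishing probability under $B$ must then do the same under $B'$. This proves the impossibility statements of Result 1.

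### A fixed protocol recovers every effective coupling above threshold

**Upper factor.** Fix $N$ linearly independent smooth functions $\psi_k$, supported in $(0,1)$ and with zero integral. For any process $u$, write

$$
u[k]=T^{-1/2}\int_0^T\psi_k(t/T)\,u(t)\,dt.
$$

We read the $N^2\le n/2$ numbers $x_l[k]$, which depend only on displacements.

Let $\sigma_l^2=\min\{\tau_l,T^2/\tau_l\}$. For all real $\theta$,

$$
\frac{2D_l\,\sigma_l^2}{\lambda_l^2+\theta^2}\le S_l^{(0)}(\theta/T)\le C\tau_l.
$$

By Eq. (10) and the linear independence of the $\psi_k$, it follows that $\langle w_l[k]^2\rangle\le C\tau_l$, and that the $N^2$ Gaussian variables $Z_{kl}=w_l[k]/\sigma_l$ have joint covariance at least $I/C$.

To work on a grid, replace $x$ by its piecewise constant interpolation with step $\delta t$. By Eq. (11), each reading changes by at most $C\sqrt{T\delta t/\tau_1}$ in root mean square. We choose $\sqrt{T\delta t/\tau_1}\le\min_l\sigma_l/r$, which preserves both covariance bounds.

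Every square submatrix $\bar Z$ of $Z$ has an inverse of size $O_P(1)$. Indeed, $1/(\bar Z^{-1})_{lk}$ equals $Z_{kl}$ plus a function of the other entries. Conditionally on those entries, it is Gaussian with variance at least $1/C$. The probability that $|(\bar Z^{-1})_{lk}|>t$ is therefore at most $C/t$.

Define row $i$ of $\hat U$ by $\hat U_{ii}=1$ and the square linear system

$$
x_i[k]+\sum_{l>i}\hat U_{il}\,x_l[k]=0,\qquad k=1,\dots,N-i.
$$

Let $\gamma$ be row $i$ of $(\hat U-U)V$, which is supported on $l>i$. The system is equivalent to

$$
\sum_{l>i}Z_{kl}\,\sigma_l\gamma_l=-w_i[k].
$$

It has a unique solution almost surely, and $\gamma_l=O_P(\sqrt{\tau_i}/\sigma_l)$. Since $\hat U_{ij}-U_{ij}=\sum_{i<l\le j}\gamma_lU_{lj}$, we find

$$
\hat U_{ij}-U_{ij}=O_P\Big(r^{-1/2}+\frac{\sqrt{\tau_i\tau_j}}T\Big). \tag{16}
$$

This tends to zero when $J_{ij}\to\infty$.

**Lower factor.** For each $j$, we take one burst of snapshots at times $t_k=k\tau_j$. Define $m=m_j$ by

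$$
m+1=\big\lfloor\min\{n/(2N^2),\,T/\tau_j\}\big\rfloor,
$$

and read all components of $\Delta_kx=x(t_{k+1})-x(t_k)$ for $k=0,\dots,m$. The $N$ bursts use at most $n/2$ readings. For $i\ge j$, form

$$
M_{ij}=\frac{\tau_i}{m\tau_j}\sum_{k=1}^m\Delta_kx_i\,\Delta_{k-1}x_j,\qquad
Q_j=\frac1m\sum_{k=1}^m(\Delta_kx_j)^2.
$$

Assume that $m\to\infty$. Integrating Eq. (1) gives

$$
\frac{\tau_i}{\tau_j}\Delta_kx_i=-\sum_{l\le i}L_{il}\,\bar w_{l,k}+\sqrt{\frac{2D_i\tau_i}{\tau_j}}\,\zeta_k,
$$

where $\bar w_{l,k}$ is the average of $w_l$ over $[t_k,t_{k+1}]$, and $\zeta_k$ is a standard Gaussian independent of the history up to $t_k$. There are four kinds of contributions to $M_{ij}$.

(i) The noise terms are centered and mutually orthogonal. They contribute $O_P(\sqrt{\tau_i/(m\tau_j)})$.

(ii) For $l<j$, Eq. (11) gives $\langle\bar w_{l,k}^2\rangle\le C/r$. By the Cauchy-Schwarz inequality, the contribution is $O_P(r^{-1/2})$.

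(iii) For $l>j$, summation by parts gives

$$
\sum_{k=1}^m\bar w_{l,k}\Delta_{k-1}x_j=\bar w_{l,m}x_j(t_m)-\bar w_{l,1}x_j(0)-\sum_{k=1}^{m-1}(\bar w_{l,k+1}-\bar w_{l,k})\,x_j(t_k).
$$

Each difference in the last sum has variance at most $C/r$, by Eq. (11). The contribution is $O_P(m^{-1}+r^{-1/2})$.

(iv) For $l=j$, Eqs. (10) and (11) allow us to replace $\bar w_{j,k}\Delta_{k-1}x_j$ by $\bar o_{j,k}\Delta_{k-1}o_j$, with mean absolute error $O(r^{-1/2})$. The latter products form a stationary sequence with exponentially decaying correlations, whose law does not depend on $r$. Their average is $\kappa_j+O_P(m^{-1/2})$, where

$$
\kappa_j=\frac{D_j}{\lambda_j}\int_0^1\big(e^{-\lambda_ju}-e^{-\lambda_j(1+u)}\big)du=\frac{D_j(1-e^{-\lambda_j})^2}{\lambda_j^2}.
$$

Altogether,

$$
M_{ij}=-\kappa_jL_{ij}+O_P\Big(r^{-1/2}+\sqrt{\tau_i/(m\tau_j)}\Big).
$$

The argument in (iv) also gives $Q_j=2D_j(1-e^{-\lambda_j})/\lambda_j+O_P(r^{-1/2}+m^{-1/2})$. Hence $1+2M_{jj}/Q_j\to e^{-\lambda_j}$. We define

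$$
\hat L_{ij}=-\frac{M_{ij}}{M_{jj}}\log\Big(1+\frac{2M_{jj}}{Q_j}\Big),
$$

and set it to zero when this expression is undefined. Then

$$
\hat L_{ij}-L_{ij}=O_P\Big(r^{-1/2}+\sqrt{\frac{\tau_i}{m_j\tau_j}}\Big). \tag{17}
$$

If $J_{ij}\to\infty$, then $m_j\tau_j\gg\tau_i$, and the error vanishes.

Finally, suppose that $J\to\infty$. For each $r$, choose a differing entry that attains $J$, and select the network whose value is closer to the estimate. By Eqs. (16) and (17), the error probability tends to zero. This completes the proof of Result 1.

## Supplemental Material

### Cost of a single link

We prove Result 2. Since $B_{kj}=\sum_{l\le k}L_{kl}U_{lj}$ and $L_{kk}>0$, the first nonzero entry of column $j$ lies in the same row of $B$ and of $U$. Together with $U_{jj}=1$, this shows that $U_{kj}=0$ for $k<f$ and $U_{fj}\ne0$.

Assume Eq. (6), and define

$$
\hat a_{ij}=-\sum_{k\le\min\{i,j\}}\mathbf 1\{m_k\tau_k\ge\tau_i\}\,\hat L_{ik}\hat U_{kj}.
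$$

For every $k$ in the sum, $m_k\to\infty$, and $\hat U_{kj}$ is consistent by Eq. (16). For $k\ge f$, we have $m_k\tau_k\gg\tau_i$, so the term converges to $L_{ik}U_{kj}$. For $k<f$, the indicator times $\hat L_{ik}$ is $O_P(1)$ by Eq. (17), while $\hat U_{kj}\to0$. Hence $\hat a_{ij}\to a_{ij}$ in probability.

If the condition on $T$ fails, then $J_{ij}$ does not diverge. Changing $\Gamma_{ij}$ by $c$ changes $B_{ij}$ by $c$ when $j<i$, and by $c\lambda_i$ when $j>i$.

If the condition on $n$ fails, then $f<i$, because $n\to\infty$, and $J_{if}$ does not diverge. Changing $\Gamma_{if}$ by $c$ changes $B_{ij}$ by $cU_{fj}$.

In each case the new network is admissible, and $c$ can be chosen to give $a'_{ij}=b$. By Result 1, it is not distinguishable from $B$.

### Hard trees

We prove Result 3. The impossibility statements of Result 1 were derived without the assumption $n\ge2N^2$, so they apply to every $n$.

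**Worst case.** Take the chain $x_2\Rightarrow x_1\Rightarrow x_N$ and the fork $x_2\Rightarrow x_1$, $x_2\Rightarrow x_N$. In both, let $x_N$ drive all remaining dofs. By Eq. (4), the effective couplings differ only in $\Gamma_{N1}$. The condition $J_{N1}\to\infty$ gives (i).

**Degeneracy.** Let each $x_j$ with $j\le N-q$ drive one dof of index at least $j+q$. Let each $x_j$ with $N-q<j<N$ drive $x_{j+1}$. Each of the $(N-q)!$ choices is a tree directed towards $x_N$. Its matrix $B$ is lower triangular, so $\Gamma=B$. Two such trees differ only in entries with $i-j\ge q$. Hence $J\le nr^{-q}$, which gives (ii).

**Typical trees.** Suppose that a tree has a leaf $x_j$ with $j\le h$, whose only link is $x_j\Rightarrow x_i$ with $i>N-h$. Redirect this link to another dof $x_{i'}$ with $i'>N-h$. The result is again a tree.

Any longer path using the link starts at $x_j$ and has an intermediate dof slower than $x_j$, so it does not contribute to Eq. (4). Only $\Gamma_{ij}$ and $\Gamma_{i'j}$ change. Therefore $J\le nr^{-(N-2h+1)}$, which vanishes when $n\le r^{N-2h}$.

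Let $Y$ count such pairs $(j,i)$ in a uniformly random labeled tree with independent fair orientations. By Cayley's formula, each pair occurs with probability

$$
p=\frac{(N-1)^{N-3}}{2N^{N-2}}\sim\frac1{2eN},
$$

so that $\langle Y\rangle=h^2p\to\infty$. Two pairs with the same leaf exclude each other. Two pairs with different leaves occur together with probability

$$
\frac{(N-2)^{N-4}}{4N^{N-2}}=(1+o(1))\,p^2.
$$

Thus $\operatorname{Var}Y=o(\langle Y\rangle^2)$. By Chebyshev's inequality, $Y>0$ with probability tending to one, which gives (iii).

### Exact trade-off for a direct coupling

We prove Result 4 by evaluating $G_n$ in Eq. (12). Here $U'=U$ and $B'x=Bx+c\,e_iw_j$.

**Whitening.** Let $\Sigma_0$ and $\Sigma_0'$ be the two covariances of $w(0)$. Represent a path by

$$
\Xi=\Big(\Sigma_0^{-1/2}w(0),\ (2D\tau)^{-1/2}(\tau\dot x+Bx)\Big).
$$

Under $B$, this is a standard white noise over $\mathcal H=\mathbb R^N\oplus L^2([0,T];\mathbb R^N)$, and each reading pairs $\Xi$ with a vector of $\mathcal H$. Under $B'$, we have $\Xi=(I+A)\Xi'$, where $\Xi'=(\Sigma_0'^{-1/2}w(0),\xi)$ is standard and

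$$
A\Xi'=\Big((\Sigma_0^{-1/2}-\Sigma_0'^{-1/2})\,w(0),\ -\frac{c\,e_i\,w_j(\cdot)}{\sqrt{2D_i\tau_i}}\Big).
$$

The covariance of $\Xi$ under $B'$ is $\Sigma=(I+A)(I+A)^*$.

Define $A_0$ by dropping the first component and replacing $w_j$ by an Ornstein-Uhlenbeck process with spectrum $S_j^{(0)}$. This process is driven by $\xi_j$ and starts at $\sqrt{D_j/\lambda_j}$ times the $j$th initial coordinate of $\Xi'$.

By Eq. (10), both $\Sigma_0$ and $\Sigma_0'$ tend to $\operatorname{diag}(D_k/\lambda_k)$. The new process therefore starts within $o(1)$ of $o_j(0)$ in mean square, and it stays within $o(1)$ of $w_j$ uniformly in time. In the Hilbert-Schmidt norm,

$$
\|A-A_0\|_{\rm HS}^2=\big\langle\|(A-A_0)\Xi'\|^2\big\rangle=o(1)\,(1+T/\tau_i)\to0.
$$

**Eigenvalues.** The operator $A_0A_0^*$ is a multiple of the Ornstein-Uhlenbeck covariance operator on $[0,T]$. Differentiating its eigenvalue equation twice shows that its nonzero eigenvalues are $\phi(\omega_k)$, where

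$$
\phi(\omega)=\frac{c^2S_j^{(0)}(\omega)}{2D_i\tau_i}.
$$

Here $\omega_k^2$ are the eigenvalues of $-d^2/dt^2$ with boundary conditions $\tau_j\dot u(0)=\lambda_ju(0)$ and $\tau_j\dot u(T)=-\lambda_ju(T)$. Comparison with Neumann and Dirichlet conditions gives

$$
(k-1)\pi/T\le\omega_k\le k\pi/T.
$$

We have $\|A_0\|^2\le\phi(0)\to0$, while $\|A_0\|^2_{\rm HS}=O(T/\tau_i)$ is bounded. Consequently, $\|AA^*\|_{\rm HS}\le\|A\|\,\|A\|_{\rm HS}\to0$, and

$$
\|\Sigma-I-(A_0+A_0^*)\|_{\rm HS}\to0.
$$

The operator $A_0$ acts only on the coordinates of dof $j$ and maps them into the orthogonal coordinates of dof $i$. The nonzero eigenvalues of $A_0+A_0^*$ are therefore $\pm\sqrt{\phi(\omega_k)}$.

For a self-adjoint Hilbert-Schmidt operator $E$, the Euclidean norm of its $n$ largest positive eigenvalues is the supremum of $\operatorname{tr}(EW)$ over $W\succeq0$ with rank at most $n$ and $\|W\|_{\rm HS}\le1$. This norm is thus 1-Lipschitz in $E$, and the same holds for the negative eigenvalues. Since $\|\Sigma-I\|\to0$ and $g(\mu)\sim(\mu-1)^2/4$ near one, we obtain

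$$
G_n=\frac12\sum_{k\le n}\phi(\omega_k)+o(1)=\frac T{4\pi}\int_{-\pi n/T}^{\pi n/T}\phi(\omega)\,d\omega+o(1). \tag{S1}
$$

The last step uses that $\phi$ decreases for $\omega\ge0$, so replacing the sum by the integral costs at most $\phi(0)$.

**Restriction to readings.** On a given grid, Eq. (12) applies to a finite-dimensional compression of $\Sigma$. By the min-max principle, compression cannot increase $G_n$.

Conversely, as the grid is refined, the displacement readings become dense in a subspace of $\mathcal H$ of codimension at most $N$, since only $x(0)$ is missing. The operator $\Sigma-I$ is compact, so the extreme eigenvalues converge to those of the compression to this subspace. By interlacing, this compression and the passage from $G_n$ to $G_{n-1}$ lose at most $2(N+1)\max_\mu g(\mu)=o(1)$, where $\mu$ runs over the spectrum of $\Sigma$.

Therefore $\mathcal K^*=G_n+o(1)$. Evaluating the integral in Eq. (S1) gives Eq. (7).
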